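# A Short Proof of Asymptotic Normality for Wavelet-Based Moment-Matching Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial sensors are often calibrated by matching a function of the empirical Allan or wavelet variance to its value under a model. Guerrier et al. (2019) compare these estimators by means of a central limit theorem in which the model is required to have a derivative only at the true parameter. At this level of generality, the standard proof first establishes a rate of convergence and then compares the estimator with the minimizer of a linearized criterion. We give a proof that needs neither step. The inequality defining the estimator is rescaled by the combined size of the errors in the data and in the estimate, and its limit is a linear least-squares problem. This one limit also accounts for the transformation of the moments and for an estimated weighting matrix. The theorem is obtained under its original assumptions, using only compactness, the definition of the derivative and Slutsky's lemma.

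**Index Terms.** Allan Variance, Wavelet Variance, Generalized Method of Wavelet Moments, Minimum Distance Estimation, Asymptotic Normality

## I. Introduction

The stochastic error of an inertial sensor is usually described by a sum of latent processes, whose parameters can be estimated from the Allan Variance (AV) or the Wavelet Variance (WV) of a calibration signal. The Generalized Method of Wavelet Moments (GMWM) [1] fits these variances directly, whereas the method of [2] fits their logarithms. Guerrier et al. [3] placed both in one class, the Generalized Method of Wavelet Functional Moments (GMWFM). Their main result, Theorem 2 of [3], gives the limiting normal distribution of each estimator in the class. Their argument reduces it to the corresponding theorem for the GMWM, which is quoted from earlier work (see [4]).

Since these are minimum distance estimators, two classical methods of proof are also available. The first expands the first-order condition of the minimization problem, as in Newey and McFadden [5, Theorem 3.2]. It is short, but it requires continuous derivatives of the model near the true parameter, which are not among the assumptions of [3]. The second needs a derivative at the true parameter only. It is found in the work of Birch [6] on multinomial models and, in general form, in Pakes and Pollard [7, Theorem 3.3]. It proceeds through consistency, a rate of convergence and a comparison with an auxiliary linear estimator, and it is the simplest earlier route we know to the full theorem.

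This paper gives a shorter route, built from known ideas. Viewing an estimator as a differentiable function of the empirical moments is classical [6], and results of the same type as our Lemma 1 exist for metric projections [8] and for divergence projections [9]. Rescaling a minimization problem around the true parameter goes back at least to Chernoff [10] (see also [11]). Normalizing a sequence by its own length and extracting a limiting direction is a standard device of variational analysis. There it underlies the graphical derivative criterion for Lipschitz behavior of solutions [12], [13], which King and Rockafellar [14] brought to estimators defined by generalized equations. Our contribution is to apply this normalization directly to the inequality that defines the minimizer, so that no rate, remainder bound or calculus of set-valued maps is needed.

Sec. II fixes the notation. Sec. III states the assumptions and proves consistency, asymptotic normality and the efficiency statement that follows from it. Sec. IV compares the argument with the earlier ones, and Sec. V concludes.

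## II. Notational Convention

*Conventions*

| Symbol | Meaning |
|---|---|
| $\mathbb R_+$ | the interval $(0,\infty)$ |
| $\lVert x\rVert$ | the Euclidean norm of $x$ |
| $\lVert x\rVert_W^2$ | the number $x^\top Wx$, for any square matrix $W$ |
| $o_{\rm p}(1)$ | a term tending to zero in probability as $T\to\infty$ |

*Important Notations*

| Symbol | Meaning |
|---|---|
| $\Theta$, $\theta_0$ | the parameter space in $\mathbb R^p$ and the true parameter |
| $T$, $J$, $T_J$ | the signal length, the fixed number $J\ge p$ of scales, and $T-2^J+1$ |
| $\nu(\theta)$, $\nu_0$ | the model AV or WV, a vector in $\mathbb R_+^J$, and its value at $\theta_0$ |
| $\hat\nu$ | an estimator of $\nu_0$ with values in $\mathbb R_+^J$ |
| $f$, $g$ | a known map $\mathbb R_+^J\to\mathbb R^J$, and $g:=f\circ\nu$ |
| $\Omega$ | a symmetric positive definite $J\times J$ matrix |
| $\widehat\Omega$ | the weighting matrix actually used, either $\Omega$ or an estimate of it |

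## III. Generalized Method of Wavelet Functional Moments

For $x\in\mathbb R_+^J$ and $W\in\mathbb R^{J\times J}$, let $\mathcal S(x,W)$ be the set of minimizers of $\theta\mapsto\|f(x)-g(\theta)\|_W^2$ over $\Theta$. A GMWFM estimator is any random vector satisfying

$$
\hat\theta\in\mathcal S(\hat\nu,\widehat\Omega). \tag{1}
$$

The minimizer need not be unique. The assumptions below are those of [3], with the same letters.

**Assumption A (Injectivity).** *Both $f$ and $\nu$ are injective.*

**Assumption B (Compactness).** *$\Theta$ is a compact subset of $\mathbb R^p$.*

**Assumption C (Consistency).** *$(\hat\nu,\widehat\Omega)\to(\nu_0,\Omega)$ in probability.*

**Assumption D (Continuity).** *$g$ is continuous on $\Theta$.*

Assumptions B and D ensure that $\mathcal S(x,W)$ is never empty. Assumption C allows us to restrict attention to pairs $(x,W)$ near $(\nu_0,\Omega)$, which we study through non-random sequences. We call $(x_n,W_n,\theta_n)$ a *sequence of fits* if $(x_n,W_n)\to(\nu_0,\Omega)$ and $\theta_n\in\mathcal S(x_n,W_n)$, so that

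$$
\|f(x_n)-g(\theta_n)\|_{W_n}^2\le\|f(x_n)-g(\theta)\|_{W_n}^2\qquad\text{for all }\theta\in\Theta. \tag{2}
$$

The argument consists in passing to the limit in (2) twice. The first passage gives consistency.

**Theorem 1.** *Let Assumptions A to D hold and let $f$ be continuous at $\nu_0$. Then $\theta_n\to\theta_0$ for every sequence of fits, and $\hat\theta-\theta_0=o_{\rm p}(1)$.*

**Proof.** Let $\bar\theta\in\Theta$ be the limit of a subsequence of $(\theta_n)$. Taking $\theta=\theta_0$ in (2) and passing to the limit along this subsequence gives $\|g(\theta_0)-g(\bar\theta)\|_\Omega^2\le0$. Since $g$ is injective, $\bar\theta=\theta_0$. Since $\Theta$ is compact, it follows that $\theta_n\to\theta_0$.

Equivalently, for each $\varepsilon>0$, all points of $\mathcal S(x,W)$ are within $\varepsilon$ of $\theta_0$ once $(x,W)$ is close enough to $(\nu_0,\Omega)$. Assumption C then gives the second claim. ∎

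The continuity of $f$ is used implicitly in the proof of Theorem 1 of [3]. It adds nothing to the hypotheses of the main theorem, being contained in the remaining assumptions, which we now state.

**Assumption E (Interior and Convex).** *$\Theta$ is convex and has $\theta_0$ as an interior point.*

**Assumption F (Differentiability).** *$f$ is continuously differentiable, with derivative $F$ at $\nu_0$, and $\nu$ has a derivative $A$ at $\theta_0$. With $\Omega^*:=F^\top\Omega F$, the matrix $H:=A^\top\Omega^*A$ is non-singular.*

**Assumption G (Normality of the Moments).** *For a positive definite matrix $V$,*

$$
Z_T:=\sqrt{T_J}\,(\hat\nu-\nu_0)\xrightarrow[T\to\infty]{\mathcal D}\mathcal N(0,V).
$$

Derivatives are meant in the usual (total) sense; see Remark B. Thus, if a map $\varphi$ has derivative $D$ at $a$, then

$$
\frac{\varphi(a+s_nw_n)-\varphi(a)}{s_n}\to Dw\qquad\text{whenever } 0<s_n\to0\text{ and }w_n\to w. \tag{3}
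$$

This applies to $f$ at $\nu_0$ with $D=F$ and, by the chain rule, to $g$ at $\theta_0$ with $D=FA$. We set

$$
B:=H^{-1}A^\top\Omega^*.
$$

The second passage to the limit shows that $B$ is the derivative of the minimizer with respect to the data.

**Lemma 1.** *Under Assumptions A to F, for every $\varepsilon>0$ there is an open neighborhood $U_\varepsilon$ of $(\nu_0,\Omega)$ such that*

$$
\|\theta-\theta_0-B(x-\nu_0)\|\le\varepsilon\|x-\nu_0\| \tag{4}
$$

*for all $(x,W)\in U_\varepsilon$ and all $\theta\in\mathcal S(x,W)$.*

**Proof.** Otherwise, for some $\varepsilon>0$, there is a sequence of fits all of whose terms violate (4). The numbers

$$
s_n:=\|x_n-\nu_0\|+\|\theta_n-\theta_0\|
$$

are then positive, and they tend to zero by Theorem 1. Write $x_n=\nu_0+s_nz_n$ and $\theta_n=\theta_0+s_nu_n$. Since $\|z_n\|+\|u_n\|=1$, we may pass to a subsequence along which $(z_n,u_n)\to(z,u)$. The limit satisfies

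$$
\|z\|+\|u\|=1\qquad\text{and}\qquad\|u-Bz\|\ge\varepsilon\|z\|. \tag{5}
$$

Fix $v\in\mathbb R^p$. As $\theta_0$ is interior, we can take $\theta=\theta_0+s_nv$ in (2) for large $n$. Divide both sides by $s_n^2$ and let $n\to\infty$. By (3) and $f(\nu_0)=g(\theta_0)$, we obtain

$$
\|Fz-FAu\|_\Omega^2\le\|Fz-FAv\|_\Omega^2.
$$

Since $v$ is arbitrary, $u$ solves a linear least-squares problem. Its normal equations are $Hu=A^\top\Omega^*z$, so $u=Bz$. The inequality in (5) now forces $z=0$ and hence $u=0$, contradicting the equality in (5). ∎

The main theorem of [3] follows directly.

**Theorem 2.** *Under Assumptions A to G, we have $\sqrt{T_J}\,(\hat\theta-\theta_0)=BZ_T+o_{\rm p}(1)$. Consequently,*

$$
\sqrt{T_J}\,(\hat\theta-\theta_0)\xrightarrow[T\to\infty]{\mathcal D}\mathcal N(0,\Sigma),\qquad\Sigma:=BVB^\top.
$$

**Proof.** Let $R_T:=\sqrt{T_J}\,(\hat\theta-\theta_0)-BZ_T$. For all $\eta,\varepsilon>0$, Lemma 1 gives

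$$
\Pr\big(\|R_T\|>\eta\big)\le\Pr\big((\hat\nu,\widehat\Omega)\notin U_\varepsilon\big)+\Pr\big(\|Z_T\|>\eta/\varepsilon\big).
$$

By Assumptions C and G, the right side tends to $\Pr(\|Z\|>\eta/\varepsilon)$ as $T\to\infty$, where $Z\sim\mathcal N(0,V)$. Letting $\varepsilon\to0$ shows that $R_T=o_{\rm p}(1)$. Finally, $BZ_T$ converges in distribution to $BZ\sim\mathcal N(0,\Sigma)$, and adding an $o_{\rm p}(1)$ term does not change a limit in distribution (Slutsky's lemma). ∎

**Remark A.** The proof uses neither the convexity of $\Theta$ nor any derivative of $f$ away from $\nu_0$. It does not require $F$ to be invertible or $\widehat\Omega$ to be positive definite.

**Remark B.** In [3], the matrix $A$ is written in partial derivative notation. It has to be read as a total derivative, because the theorem is false otherwise. To see this, let $p=J=2$, let $f$ be the identity, let $\Theta$ be the closed unit disc with $\theta_0=0$, and let $\nu(\theta)=(2,2)+\phi(\theta)$, where

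$$
\phi(a,b):=\Big(1+\frac{|ab|}{a^2+b^2}\Big)(a,b),\qquad\phi(0,0):=(0,0).
$$

The map $\phi$ is a positively homogeneous homeomorphism of the plane which is the identity on both axes, so the partial derivatives give $A=B=I$. However, $\sqrt{T_J}\,\hat\theta=\phi^{-1}(Z_T)$ with probability tending to one. The limit $\phi^{-1}(Z)$ is almost surely shorter than $Z$, and therefore does not have the law $\mathcal N(0,V)$.

For completeness, we also derive the efficiency statement of [3], using the classical Gauss–Markov computation.

**Corollary 1.** *Let Assumptions A to G hold and let $F$ be invertible, so that $\Omega^\circ:=(FVF^\top)^{-1}$ is defined. The estimator based on $f$ and $\Omega^\circ$ has asymptotic covariance $\Sigma^\circ:=(A^\top V^{-1}A)^{-1}$. If $\Sigma$ is the asymptotic covariance for any other transformation and weight satisfying the assumptions, then $\Sigma-\Sigma^\circ$ is positive semi-definite.*

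**Proof.** Since $H$ is non-singular, $A$ has full column rank and $\Sigma^\circ$ exists. We have $F^\top\Omega^\circ F=V^{-1}$, so Theorem 2 applies to the weight $\Omega^\circ$ with the matrix $B^\circ:=\Sigma^\circ A^\top V^{-1}$. The matrix $B$ of any estimator in the class, including $B^\circ$, satisfies $BA=I$, and hence $BV(B^\circ)^\top=BA\Sigma^\circ=\Sigma^\circ$. It follows that $B^\circ V(B^\circ)^\top=\Sigma^\circ$ and that

$$
\Sigma-\Sigma^\circ=(B-B^\circ)V(B-B^\circ)^\top,
$$

which is positive semi-definite. ∎

## IV. Comparison with Earlier Proofs

The proof in [3] introduces the GMWM estimator $\tilde\theta$ with weight $\Omega^*$, quotes its asymptotic normality, and transfers this to $\hat\theta$ through the relation $\hat\theta-\tilde\theta=o_{\rm p}(1)$. That relation holds for any two consistent estimators, whereas the transfer requires $\sqrt{T_J}\,(\hat\theta-\tilde\theta)=o_{\rm p}(1)$. The proof in Sec. III avoids both the quoted theorem and this gap.

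The proof by the first-order condition [5] starts from consistency. It then applies the mean value theorem row by row, shows that the resulting random Jacobians converge, inverts their product, and uses the delta method for $f(\hat\nu)$. It is adequate for the smooth models common in calibration, but it does not prove Theorem 2 as stated. For example, take $\Theta=[-1,1]$, $\theta_0=0$, $f$ the identity and

$$
\nu(\theta)=\big(2+\theta,\;2+\theta^2w(\theta)\big),
$$

where $w$ is continuous and nowhere differentiable, with $|w|\le1$. All the assumptions on the model hold, with $A=(1,0)^\top$, yet $\nu$ has no derivative at any $\theta\ne0$.

The method of Pakes and Pollard [7], which was designed for more general random criteria, does cover such models. When specialized to (1), it takes the following steps after consistency:

1. It obtains the limit law of $f(\hat\nu)$ by the delta method and accounts for the random norm defined by $\widehat\Omega$.
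2. It bounds $\|g(\theta)-g(\theta_0)\|$ below by a multiple of $\|\theta-\theta_0\|$ near $\theta_0$, and deduces that $\sqrt{T_J}\,(\hat\theta-\theta_0)$ is bounded in probability.
3. It introduces the minimizer of the linearized criterion and bounds the linearization error both at that point and at $\hat\theta$.
4. It uses an orthogonal decomposition to turn the closeness of the two criterion values into closeness of the two minimizers.

Lemma 1 replaces these four steps by one limit. The saving comes from the choice of scale. If the problem is rescaled by $T_J^{-1/2}$, one must prove that the rescaled estimator stays bounded before taking a limit. If it is rescaled by $s_n$, boundedness holds by definition. The possibility that the estimation error dominates the data error then appears as the case $z=0$, $u\ne0$, and it is excluded by the same equation $u=Bz$ that identifies the limit.

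## V. Conclusions

We have proved the asymptotic normality of GMWFM estimators under the assumptions of [3], for fixed or estimated weights and for any choice of minimizer. The proof passes to the limit twice in the inequality that defines the estimator, once as it stands and once after rescaling. It quotes no theorem on extremum estimators, and it yields the rate of convergence as a consequence instead of requiring it beforehand.
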